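\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\cE{\mathcal{E}}
\newcommand\cM{\mathcal{M}}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\tr{\operatorname{tr}}
\newcommand\spn{\operatorname{span}}
\newcommand\dist{\operatorname{dist}}

\title{An Optimal Algorithm for Solving with\\ the Best of $n$ Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a positive definite system $Ax=b$ and $n$ candidate preconditioners, one would like to pay only for the best candidate. If that candidate has condition number $\kappa$, trying all of them to accuracy $\epsilon$ takes order $n\sqrt\kappa\log(1/\epsilon)$ conjugate gradient steps. This paper shows that the optimal worst-case cost is
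\[
\Theta\Bigl(n+\sqrt{n\kappa\log(1/\epsilon)}+\sqrt\kappa\log(1/\epsilon)\Bigr).
\]
The upper bound comes from a short deterministic algorithm that passes one iterate among the candidates. Its cost is the classical bound for the best candidate plus an overhead that is of lower order as $\epsilon\to0$. The lower bound holds for all adaptive randomized algorithms, in polynomial dimension, and counts only applications of the preconditioners. In contrast, merely naming a well-conditioned candidate takes $\Omega(n\sqrt\kappa\log d)$ applications in dimension $d$, whatever approximation factor is allowed. Selecting a preconditioner is therefore strictly harder than solving the system. Finally, if the candidates can be multiplied as well as inverted, we give a sketching method whose cost is $n+\sqrt\kappa$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

Preconditioned conjugate gradients (PCG) solves a positive definite system $Ax=b$ to accuracy $\epsilon$ in about $\frac12\sqrt\kappa\log(1/\epsilon)$ steps, where $\kappa$ is the ratio of the extreme eigenvalues of $M^{-1}A$ and $M$ is the preconditioner. Often several candidates $M_1,\dots,M_n$ are available and it is not known which is good. DiPaolo and Gu \cite{DG} asked whether the best one can be found with much less work than solving the system once with each. They showed that $O(n\log n)$ steps suffice to approximately minimize a proxy, the stability $\|I-M_i^{-1}A\|_F$, and they left open how far this proxy can be trusted. We study the question behind theirs, with no proxy: how much does it cost not to know the best preconditioner?

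\subsection{Contributions}

We use the access that PCG uses. A \emph{product} evaluates $Az$, a \emph{solve} evaluates $M_i^{-1}z$ for one $i$, and a \emph{query} is either. A PCG step makes one of each. Suppose that some unknown candidate has condition number at most $\kappa$, and write $L=\log(1/\epsilon)$. Our main result is that
\begin{equation}\label{eq:main}
n+\sqrt{2n\kappa L}+\tfrac12\sqrt\kappa\,L
\end{equation}
PCG steps suffice to solve the system (Theorem~\ref{thm:upper}), and that every randomized algorithm needs a constant fraction of this many solves, for all $n\ge1$, $\kappa\ge2$ and $\epsilon\le1/2$ (Theorem~\ref{thm:lower}). For large $\kappa$, the price of not knowing the best candidate is thus a factor of order $1+\sqrt{n/L}$, where trying every candidate pays a factor $n$.

Three further results describe what happens when the task or the access is changed.
\begin{itemize}
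\item Returning the index of a well-conditioned candidate takes $\Omega(n\sqrt\kappa\log d)$ solves (Theorem~\ref{thm:select}). Hence neither stability nor any other score that is cheap to compute from queries has a worst-case guarantee for the condition number.
\item If the promise is only that PCG with some candidate terminates in $k$ steps, then $\Theta(nk)$ solves are necessary and sufficient (Corollary~\ref{cor:steps}). Against the actual iteration count, trying every candidate is optimal.
\item If one can also evaluate $M_iz$, then $n+\sqrt\kappa$ operations suffice up to logarithmic factors (Theorem~\ref{thm:forward}).
\end{itemize}
For example, take $\kappa=n^2$ and ignore logarithms. Naming a good candidate costs $n^2$, solving the system costs $n^{3/2}$, and solving it with access to the $M_i$ themselves costs at most $n$. All results are for real matrices and exact arithmetic.

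\subsection{Prior Art}

Poly-iterative methods \cite{Barrett} run several solvers side by side. Multipreconditioned conjugate gradients \cite{BG} and its adaptive version \cite{Spillane} combine several preconditioners in one iteration. These methods apply every candidate at every step. So does the recent accelerated method of Mart\'inez-Rubio and Orabona \cite{MO}, which shares gradients among candidate geometries but updates one learner for each. Jambulapati et al.\ \cite{JLMSST} compete with the best nonnegative combination of explicitly factored matrices. This is a stronger benchmark, and their algorithms make polynomially many (in $\kappa$) passes over the whole dictionary. Amsel et al.\ \cite{Amsel} approximate $A$ in Frobenius norm from a finite family and count only products with $A$. When applications of the candidates are counted, we know of no earlier bound with a leading term below $n\sqrt\kappa$.

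DiPaolo and Gu suggested viewing selection as a bandit problem. Khodak et al.\ \cite{KCBT,KJWCK} use bandits across a sequence of systems, where one pull is a complete run of a solver. Our algorithm works inside a single system. It uses the principle of optimism \cite{ACF}, applied to algorithms whose claimed guarantees may be false, as in \cite{CDP}. The expression $n+\sqrt{n\kappa}$ also appears in finite-sum optimization \cite{WS}. That problem is different, and there the term $\sqrt{n\kappa}$ is multiplied by $L$ rather than $\sqrt L$.

For one matrix, the randomized lower bound $\Omega(\sqrt\kappa L)$ was proved by Derezi\'nski, Epperly and Meyer \cite{DEM}, improving \cite{BHSW}. Shamir \cite{Shamir} gave a short proof. This is the case $n=1$ of our problem. From these papers and from Chewi et al.\ \cite{Chewi} we take two ideas: simulating an adaptive algorithm with Gaussian Krylov vectors, and hiding a spectrum by matching moments. Theorem~\ref{thm:select} combines these ideas with a planting argument. Theorem~\ref{thm:lower} needs more, since an algorithm may interleave many bad candidates that do not commute and never look for the good one. The new ingredients that rule this out are Lemma~\ref{lem:angle} and Proposition~\ref{prop:slow}.

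\subsection{Overview}

Section~\ref{sec:alg} contains the algorithms and all proofs. Section~\ref{sec:conc} lists the questions that remain.

\subsubsection{Notation}

The matrices $A,M_1,\dots,M_n\in\R^{d\times d}$ are symmetric positive definite, and $x_\star=A^{-1}b$. We write $\kappa(B)=\lambda_{\max}(B)/\lambda_{\min}(B)$ and
\[
B_i=A^{1/2}M_i^{-1}A^{1/2},\qquad \kappa_i=\kappa(B_i),\qquad \kappa_\star=\min_i\kappa_i .
\]
An \emph{$\epsilon$-solution} is a vector $x$ with $\|x-x_\star\|_A\le\epsilon\|x_\star\|_A$, where $\|z\|_A^2=z^\top Az$. Unmarked norms are Euclidean. A \emph{Gaussian vector} has law $\mathcal N(0,I/d)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

In the lower bounds, an algorithm sees $b$ and may use any randomized measurable rule to choose its queries and its output. On inputs that violate the promise, we halt it with an arbitrary output if it tries to exceed its query budget.

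\section{Algorithms}\label{sec:alg}

Section~\ref{sub:select} shows that a good candidate cannot be named cheaply. Section~\ref{sub:algorithm} responds with an algorithm that never names one, and Section~\ref{sub:bounds} bounds its cost. Section~\ref{sub:tight} proves that this cost is optimal, and Section~\ref{sub:forward} lowers it under stronger access. The algorithms and their analyses can be read independently of the lower bounds.

\subsection{Naming a Good Preconditioner Requires Testing Them All}\label{sub:select}

Our hard instances hide one good candidate among decoys. All of them are randomly rotated diagonal matrices, and the following standard fact lets us generate the rotations as they are queried. See \cite{Chewi} or \cite[Lemmas 3 and 4]{Shamir}.

\begin{lemma}\label{lem:lazy}
Let a Haar orthogonal matrix $U$ be accessed only through adaptive multiplications by $U$ and $U^\top$. Let $V$ be the span of the earlier inputs of $U^\top$ and outputs of $U$, so that $U^\top$ is already determined on $V$. The law of the interaction is unchanged if we answer
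\[
U^\top z=U^\top(z-z^\perp)+\|z^\perp\|\,g^\perp/\|g^\perp\| .
\]
Here $z^\perp$ is the component of $z$ orthogonal to $V$, and $g^\perp$ is the component of a new Gaussian vector orthogonal to $U^\top V$. Multiplications by $U$ are answered symmetrically.
\end{lemma}
\begin{proof}
By invariance of Haar measure and induction, given the past, $U^\top$ restricts to a uniformly random isometry from $V^\perp$ onto $(U^\top V)^\perp$.
\end{proof}

The spectra come from one tridiagonal operator. Fix $0<\rho\le35$ and put $r=\sqrt{1+\rho}\le6$. On sequences $x=(x_0,x_1,\dots)$ define
\[
Sx=(0,x_0,x_1,\dots),\qquad Dx=(\sqrt\rho\,x_0,\,rx_1,\,rx_2,\dots),\qquad J=(D-S)(D-S)^\top .
\]
The diagonal of $J$ is $(\rho,1+r^2,1+r^2,\dots)$ and its off-diagonal is $(-\sqrt\rho,-r,-r,\dots)$. The solutions of $(D-S)^\top x=0$ are the multiples of
\[
\zeta=(1,\sqrt\rho,\sqrt\rho\,r,\sqrt\rho\,r^2,\dots).
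\]
Let $J_K=J_K(\rho)$ be the leading $K\times K$ block of $J$. For $K\ge2$ and $0<\theta\le1$, let $J_{K,\theta}$ be $J_K$ with its last diagonal entry replaced by $1+\theta$.

Each of these finite matrices $H$ has simple eigenvalues $\lambda_k$. The \emph{weight} $w_k$ is the squared first entry of the corresponding unit eigenvector, so $\sum_kw_k\lambda_k^j=e_0^\top H^je_0$. Let $\cE(H)$ be the law of $U\Lambda U^\top$, where $U$ is Haar and the $d\times d$ diagonal matrix $\Lambda$ repeats $\lambda_k$ exactly $d_k$ times, with $|d_k-dw_k|\le1$.

\begin{lemma}\label{lem:chain}
Let $C_0=7^4$.
\begin{enumerate}
\item[(a)] $\kappa(J_K)\le\min\bigl\{(\frac{r+1}{r-1})^2,\ C_0K/\rho\bigr\}$. The matrix $J_{K,\theta}$ is positive definite, and $\kappa(J_{K,\theta})\to\infty$ as $\theta\to0$.
\item[(b)] The weights of $J_K$ are at least $c\rho K^{-3}$. Those of $J_{K,\theta}$ are at least $c\rho K^{-3}e^{-\rho K}$.
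\item[(c)] For $J_K$ there are numbers $\ell_k$ with $\sum_k\ell_k^2/w_k\le e^{\rho K}$ such that $\sum_k\ell_kp(\lambda_k)=p(0)$ for every polynomial $p$ of degree less than $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $(D-S)^\top(D-S)=(rI-S)(rI-S)^\top$, whose spectrum on $\ell^2$ lies in $[(r-1)^2,(r+1)^2]$. Since $\zeta\notin\ell^2$, the operator $D-S$ is invertible. So the spectra of $J$ and $J_K$ lie in the same interval. This is the first bound. It equals $(r+1)^4/\rho^2$, which gives the second bound when $K\ge1/\rho$.

Now let $x$ be supported on the first $K$ coordinates and let $z=(D-S)^\top x$. Back substitution writes each of $\sqrt\rho\,x_0,x_1,\dots,x_{K-1}$ as a combination of $z_0,\dots,z_{K-1}$ with coefficients in $[0,1]$. Hence $\|x\|^2\le K(K+1/\rho)\,x^\top Jx$, which gives the second bound when $K<1/\rho$. The quadratic form of $J_{K,\theta}$ is $\sum_{j<K-1}z_j^2+\theta x_{K-1}^2$. It is positive definite, and it tends to zero with $\theta$ at the truncation of $\zeta$, while $\lambda_{\max}\ge1$.

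(b) Let $x$ be a unit eigenvector, with eigenvalue $\lambda\in(0,(r+1)^2]$. The first two rows give $|x_1|,|x_2|\le C|x_0|/\sqrt\rho$, when these entries exist. The later rows, other than the last, give $x_{j+1}=\frac{1+r^2-\lambda}{r}x_j-x_{j-1}$. The characteristic roots of this recurrence have modulus at most $\omega$, where $\omega=1$ if $\lambda\ge(r-1)^2$ and $\omega=r$ otherwise. So $|x_j|\le Cj\omega^j|x_0|/\sqrt\rho$ for $j\ge1$, and $1\le CK^3\omega^{2K}x_0^2/\rho$. Finally $r^{2K}\le e^{\rho K}$.

(c) Take the Lagrange interpolation coefficients. If $\deg p<K$, then $p(J)e_0=p(J_K)e_0$ and $p(0)=\langle\zeta,p(J)e_0\rangle$. The first $K$ entries of $\zeta$ have squared norm $r^{2K-2}$. Thus $(\sum_k\ell_kp(\lambda_k))^2\le e^{\rho K}\sum_kw_kp(\lambda_k)^2$. Choose $p(\lambda_k)=\ell_k/w_k$.
\end{proof}

The next lemma says that an algorithm does not notice a planted candidate until it has used that candidate many times.

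\begin{lemma}\label{lem:plant}
Let $H,H'$ be matrices as above that have the same leading block of order $2m+1$ and whose weights are all at least $w$. Under $\P_0$, let $B_1,\dots,B_n$ be independent with law $\cE(H')$, and independent of $(A,b)$. Under $\P_i$, let $B_i$ have law $\cE(H)$ instead. Consider an algorithm that makes at most $T$ solves, and events $E_i$ determined by $A$, $b$ and its output. Then, even if the algorithm knows $A$,
\[
\frac1n\sum_i\P_i(E_i)\le\frac1n\sum_i\P_0(E_i)+\frac{T}{n(m+1)}+\eta,
\qquad \eta=\frac{Cm^2}{\sqrt{dw^3}} .
\]
\end{lemma}
\begin{proof}
We first show that $m$ adaptive multiplications distinguish $\cE(H)$ from $\cE(H')$ with advantage at most $\eta$. We may assume $m\ge1$ and $dw\ge Cm^4$.

Generate the multiplications by $U\Lambda U^\top$ as in Lemma~\ref{lem:lazy}, and let $g_1,\dots,g_m$ be the Gaussian vectors used by $U^\top$. Every input of $U$ is a combination of the vectors $\Lambda^jg_a$ with $j\le m$. The procedure uses these vectors only through their inner products. The transcript is therefore a randomized function, the same for $H$ and $H'$, of the $m\times m$ matrices
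\begin{equation}\label{eq:moments}
\bigl(d\,g_a^\top\Lambda^jg_{a'}\bigr)_{a,a'}=\sum_k\lambda_k^jW_k,\qquad 0\le j\le2m .
\end{equation}
The $W_k$ are independent Wishart matrices with $d_k$ degrees of freedom.

Put $\nu=dw_k$. We claim that $W_k$ is within total variation distance $Cm^2/\sqrt\nu$ of $\nu I+\sqrt\nu Z_k$, where $Z_k$ is symmetric with independent centered normal entries, of variance $2$ on the diagonal and $1$ above it. Reveal $W_k$ one column at a time. Given its leading block $W$ of order $a<m$, the next column consists of $z\sim\mathcal N(0,W)$ and the diagonal entry $z^\top W^{-1}z+\chi^2_{d_k-a}$, with independent summands. The law of $z$ is within $C\|W/\nu-I\|_F$ of $\mathcal N(0,\nu I)$ \cite{DMR}, and this bound has mean at most $Cm/\sqrt\nu$. The law of $\chi^2_q$ is within $C/\sqrt q$ of $\mathcal N(q,2q)$, and $z^\top W^{-1}z$ has mean $a$. So the conditional law of the diagonal entry is on average within $Cm/\sqrt\nu$ of $\mathcal N(\nu,2\nu)$. Summing over the columns proves the claim.

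There are at most $1/w$ eigenvalues, so replacing every $W_k$ costs at most $\eta/2$. After the replacement, the array \eqref{eq:moments} is Gaussian. Its mean and covariance depend only on the moments $e_0^\top H^je_0$ with $j\le4m$. These are determined by the leading block of order $2m+1$, so they are the same for $H'$. This bounds the advantage by $\eta$.

Now let $T_i$ count the solves with $M_i$, and stop the algorithm when it is about to make solve number $m+1$ with $M_i$. The stopped run can be simulated with $m$ multiplications by $B_i$. Applying the first part to the event that the run is stopped or $E_i$ occurs gives $\P_i(E_i)\le\P_0(E_i)+\P_0(T_i>m)+\eta$. Finally, $\sum_i\P_0(T_i>m)\le T/(m+1)$.
\end{proof}

For $\kappa\ge2$, let $\rho_\kappa$ be the value of $\rho$ at which $(\frac{r+1}{r-1})^2=\kappa$. Then
\begin{equation}\label{eq:rhokappa}
\rho_\kappa=\frac{4\sqrt\kappa}{(\sqrt\kappa-1)^2}\in\Bigl[\frac4{\sqrt\kappa},\frac{47}{\sqrt\kappa}\Bigr],
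\qquad \kappa(J_K(\rho_\kappa))\le\kappa\quad\text{for all }K.
\end{equation}

\begin{theorem}\label{thm:select}
Let $n\ge2$, $\kappa\ge2$, $\alpha\ge1$ and $d\ge\kappa^C$, and fix any $A$. Suppose an algorithm knows $A$ and, whenever $\kappa_\star\le\kappa$, returns with probability at least $2/3$ an index $i$ with $\kappa_i\le\alpha\kappa$. Then it makes at least $cn\sqrt\kappa\log d$ solves in the worst case. The constants do not depend on $\alpha$.
\end{theorem}
\begin{proof}
Take $\rho=\rho_\kappa$, $m=\lfloor\sqrt\kappa\log d/1000\rfloor$ and $K=2m+2$. Let $H=J_K$ and $H'=J_{K,\theta}$, with $\theta$ so small that $\kappa(H')>\alpha\kappa$. By Lemma~\ref{lem:chain}(b), all weights are at least $c\kappa^{-2}(\log d)^{-3}d^{-1/10}$. For $d\ge\kappa^C$, every multiplicity is therefore positive and $\eta\le1/12$. Under $\P_i$ the promise holds and $i$ is the only acceptable answer. Let $E_i$ be the event that the output is $i$. Lemma~\ref{lem:plant} gives $\frac23\le\frac1n+\frac T{n(m+1)}+\frac1{12}$, so $T\ge n(m+1)/12$.
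\end{proof}

When $A$ is known, $O(\sqrt\kappa\log(nd))$ Lanczos steps per candidate from a random start achieve $\alpha=2$ \cite{KW}. So the theorem is sharp for $\alpha\ge2$ and $d\ge n$. In the worst case, no forecast of the condition number is cheaper than testing each candidate separately.

\subsection{Solving the System Without Naming a Winner}\label{sub:algorithm}

Theorem~\ref{thm:select} leaves one opening. A decoy that imitates a good preconditioner also reduces the error while it does so, and we can keep that progress. We therefore give the candidates short runs of $m$ PCG steps on a shared iterate. When $m\le\sqrt\kappa$, a run with a good candidate removes a fraction of order $m^2/\kappa$ of the squared error. If each bad candidate wastes only one run, the total cost is of order $nm+\kappa L/m$, and the best $m$ makes this $\sqrt{n\kappa L}$.

The difficulty is that the error is unknown, so we cannot tell whether a run was wasted. We can, however, observe the energy
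\[
\varphi(x)=x^\top Ax-2b^\top x=\|x-x_\star\|_A^2+\varphi_\star,\qquad \varphi_\star=\min\varphi .
\]
It equals $-x^\top(b+(b-Ax))$, so it is available from the residual that PCG maintains. After a run, we compute the lower bound on $\varphi_\star$ that would hold if the candidate were good. Algorithm~\ref{alg:main} always uses the candidate whose bound is lowest.

\begin{algorithm}[ht]
\KwData{$A$, $b$, candidates $M_1,\dots,M_n$, a bound $\kappa\ge\kappa_\star$, and $L=\log(1/\epsilon)$.}
\KwResult{An $\epsilon$-solution of $Ax=b$.}
$m\leftarrow\lceil\sqrt{\kappa L/(2n)}\,\rceil$, \quad $\tau\leftarrow2m/\sqrt\kappa$, \quad $\gamma\leftarrow\tanh^2\tau$\;
$x\leftarrow0$, \quad $v_i\leftarrow-\infty$ for $i=1,\dots,n$\;
\For{$t=1,\dots,n-1+\lceil L/\log\cosh\tau\rceil$}{
Choose $i$ minimizing $v_i$\;
Obtain $x'$ by $m$ steps of PCG with $M_i$ started at $x$, stopping early at an exact solution\;
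$v_i\leftarrow\varphi(x)-(\varphi(x)-\varphi(x'))/\gamma$, \quad $x\leftarrow x'$\;
}
Return $x$\;
\caption{Solves $Ax=b$ with $n$ candidate preconditioners, storing $O(n)$ scalars in addition to the vectors of one PCG run.}\label{alg:main}
\end{algorithm}

\subsection{Convergence Guarantees and Runtime Bounds}\label{sub:bounds}

\begin{theorem}\label{thm:upper}
If $\kappa_\star\le\kappa$ and $0<\epsilon<1$, Algorithm~\ref{alg:main} returns an $\epsilon$-solution after at most $n+\sqrt{2n\kappa L}+\frac12\sqrt\kappa\,L$ PCG steps.
\end{theorem}
\begin{proof}
PCG never increases the error. Call a run \emph{productive} if $\|x'-x_\star\|_A\le\|x-x_\star\|_A/\cosh\tau$. This is equivalent to $\varphi(x)-\varphi(x')\ge\gamma(\varphi(x)-\varphi_\star)$, and hence to the new value of $v_i$ being at most $\varphi_\star$.

Fix $j$ with $\kappa_j\le\kappa$. By the Chebyshev bound for PCG \cite{Greenbaum}, a run with $M_j$ divides the error by at least
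\[
\cosh\Bigl(m\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Bigr)\ge\cosh\tau ,
\]
and it is exact if $\kappa=1$. So $v_j\le\varphi_\star$ at all times. After an unproductive run with $M_i$ we have $v_i>\varphi_\star\ge v_j$, and $i$ is never chosen again. At most $n-1$ runs are therefore unproductive, and the others reduce the error by the factor $\epsilon$.

Integrating $\tanh\tau\ge\tau/\sqrt{1+\tau^2}$ gives $\log\cosh\tau\ge\sqrt{1+\tau^2}-1\ge\tau^2/(2+\tau)$. The number of steps is thus at most
\[
mn+mL\Bigl(\frac2{\tau^2}+\frac1\tau\Bigr)=mn+\frac{\kappa L}{2m}+\frac{\sqrt\kappa\,L}2\le n+\sqrt{2n\kappa L}+\frac{\sqrt\kappa\,L}2 .\qedhere
\]
\end{proof}

Up to a constant factor, the bound $\kappa$ is needed only to know when to stop. Without it, run the algorithm for $j=0,1,\dots$ from the current iterate, with the value $\kappa>0$ for which \eqref{eq:main} equals $(1+2^j)n$. The error never increases, and the first phase with $\kappa\ge\kappa_\star$ produces an $\epsilon$-solution. By then the total cost is at most eight times \eqref{eq:main} evaluated at $\kappa_\star$.

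The theorem also applies to nonsymmetric matrices when their transposes are available. Use the normal equations with the candidates $M_i^\top M_i$. Then $\sqrt{\kappa_i}$ is the ratio of the extreme singular values of $AM_i^{-1}$, and the error is the residual norm.

\subsubsection{Every Term in Theorem~\ref{thm:upper} is Necessary}\label{sub:tight}

Lemma~\ref{lem:plant} hides a candidate of condition number $O(m/\rho)$ for about $nm$ solves. We must also show that the decoys alone need order $L/\rho$ solves, however they are combined with each other and with $A$.

The reason is a geometric property of $J$. After the earlier outputs are subtracted, a new output of $J$ is almost orthogonal to everything seen so far. To state this, let $S$, $D$ and $J$ act by the same formulas on finitely supported sequences with entries in $\R^T$. Let $F_0$ be the space of such sequences supported at position $0$.

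\begin{lemma}\label{lem:angle}
Let $Q_t=\spn\{q_1,\dots,q_t\}$, and suppose that $q_t\in F_0+Q_{t-1}+JQ_{t-1}$ for every $t$. Then
\[
\dist(Jq_t,\,JQ_{t-1})^2\le(1+\rho)\,\dist(Jq_t,\,Q_t+JQ_{t-1})^2 .
\]
\end{lemma}
\begin{proof}
Let $F_t=F_0\oplus SDQ_t$, an orthogonal sum. We show by induction that $Q_t\subseteq F_{t-1}$ and $F_t=F_0+JQ_t$. The first statement follows from the assumption on $q_t$ and the earlier cases. Both $D$ and $SS^\top$ are combinations of the identity and the projector onto $F_0$, so they preserve $F_{t-1}$. Also $S^\top F_{t-1}=DQ_{t-1}\subseteq F_{t-1}$. Since $J=D^2+SS^\top-DS^\top-SD$, we get $Jq_t\in-SDq_t+F_{t-1}$. This gives the second statement.

Write the component of $Jq_t$ orthogonal to $JQ_{t-1}$ as $a+f$, with $a\in F_{t-1}$ and $f\perp F_{t-1}$. Then $a\perp JQ_{t-1}$ and $F_t=F_{t-1}\oplus\spn\{f\}$. As $Q_t+JQ_{t-1}\subseteq F_{t-1}$, it suffices to prove $\|a\|^2\le\rho\|f\|^2$.

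Consider the functional $\psi(x)=\sum_j\zeta_j\langle a_0,x_j\rangle$, and write $\|\psi\|_X$ for its norm on a subspace $X$. Since $(D-S)^\top\zeta=0$, we have $\psi\circ S=\psi\circ D$ and $\psi\circ J=0$. So $\psi$ agrees with $\langle a,\cdot\rangle$ on $F_0$ and on $JQ_{t-1}$, and hence on $F_{t-1}$. From $\psi(a+f)=0$ we get $\psi(f)=-\|a\|^2$. If $f=0$, then $a=0$ and we are done. Otherwise, using $DQ_t\subseteq F_{t-1}$,
\begin{align*}
\|a\|^2+\frac{\|a\|^4}{\|f\|^2}=\|\psi\|_{F_t}^2
&=\|a_0\|^2+\|\psi\circ S\|_{DQ_t}^2\\
&\le\|a_0\|^2+\|\psi\circ D\|_{F_{t-1}}^2
=\|a_0\|^2+\|Da\|^2=(1+\rho)\|a\|^2 .\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:slow}
Let $N\ge1$, $0\le T\le N$, $0<\rho\le35$, $K=N+2$, $K'\ge N+1$ and $d\ge(K'+1/\rho)^C$. Draw independently $A\sim\cE(J_K(\frac1{2K}))$, matrices $B_1,\dots,B_n\sim\cE(J_{K'}(\rho))$, and a Gaussian vector $g$. Put $b=A^{1/2}g$. If an algorithm makes at most $N$ queries, at most $T$ of them solves, then with probability at least $0.9$ its output $\hat x$ satisfies
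\[
\|\hat x-x_\star\|_A^2>\tfrac12e^{-11\rho T}\|x_\star\|_A^2 .
\]
\end{proposition}
\begin{proof}
Let $\Gamma$ be the diagonal matrix that defines the law of $A$, with weights $w_k$ and spectral projectors $\Pi_k$. Let $\Lambda$, $w_k'$, $\Pi_k'$ be the same objects for the $B_i$. By rotation invariance we may write
\[
A=U\Gamma U^\top,\qquad b=U\Gamma^{1/2}h_0,\qquad
M_i^{-1}=U\Gamma^{-1/2}G_i\Gamma^{-1/2}U^\top,\qquad G_i=U_i\Lambda U_i^\top,
\]
where the Haar matrices $U,U_1,\dots,U_n$ and the Gaussian vector $h_0$ are independent. In the coordinates $y(x)=\Gamma^{1/2}U^\top x$,
\[
y(b)=\Gamma h_0,\qquad y(Ax)=\Gamma y(x),\qquad y(M_i^{-1}x)=G_i\Gamma^{-1}y(x),
\]
while $\|x-x_\star\|_A=\|y(x)-h_0\|$ and $\|x_\star\|_A=\|h_0\|$.

Pad the algorithm with products so that it makes exactly $N$ queries, and generate all rotations by Lemma~\ref{lem:lazy}. Let $g_t$ be the Gaussian vector used by $U^\top$ in query $t$, and $g_{N+1}$ the one used for $U^\top\hat x$. Let $g_s'$ and $h_s$ be those used by $U_i^\top$ and $U_i$ in solve number $s$, whichever $i$ it involves. All these vectors are independent and can be drawn in advance.

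\medskip\noindent\emph{Step 1: a likely event.}
Put $\delta=\min\{\rho,1\}/100$. Let $\phi_k$ be the unit eigenvector of $J_{K'}(\rho)$ with first entry $\sqrt{w_k'}$. Define $\Psi:\R^{K'}\otimes\R^T\to\R^d$ by $\Psi(\phi_k\otimes e_s)=\Pi_k'g_s'/\sqrt{w_k'}$. Then $\Psi(e_0\otimes e_s)=g_s'$ and $\Psi(J_{K'}\otimes I)=\Lambda\Psi$.

For $s\ge-1$, let $\cM_s$ be the smallest $\Gamma$-invariant subspace that contains $g_1,\dots,g_{N+1}$ and $h_0,\dots,h_s$. Write $\Pi_kh_s=a_{sk}+f_{sk}$ with $a_{sk}\in\cM_{s-1}$ and $f_{sk}\perp\cM_{s-1}$. Both parts lie in the range of $\Pi_k$. With probability at least $0.9$,
\begin{equation}\label{eq:good}
\|\Psi^\top\Psi-I\|\le\delta,\qquad \|a_{sk}\|^2\le\delta w_k,\qquad \bigl|\|f_{sk}\|^2-w_k\bigr|\le\delta w_k\quad\text{for all }s,k .
\end{equation}
Indeed, $\Psi^\top\Psi$ is block diagonal, and its blocks are normalized Gram matrices of $T$ independent Gaussian vectors. The space $\cM_{s-1}$ is independent of $h_s$ and meets each eigenspace of $\Gamma$ in dimension at most $2N+1$. By Lemma~\ref{lem:chain}(b), all multiplicities exceed any given fixed power of $K'/\delta$ when $C$ is large. Markov's and Chebyshev's inequalities and a union bound now give \eqref{eq:good}. The rest of the proof is deterministic on this event.

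\medskip\noindent\emph{Step 2: each solve adds a nearly Gaussian direction.}
Let $\cX_t$ be the span of $\cM_{-1}$, $\Gamma h_0$ and the $y$-images of the first $t$ responses. By Lemma~\ref{lem:lazy} and induction, the vector submitted in query $t$ has its image in $\cX_{t-1}$, and $y(\hat x)\in\cX_N$. We construct vectors $\xi_s$ and spaces $\cY_s=\spn\{h_j+\xi_j:1\le j\le s\}$ such that, if solve $s$ is query $t$, its response has its image in $\cY_s$ and
\begin{equation}\label{eq:xi}
\xi_s\in\Gamma^{-1}\cX_{t-1}+\cY_{s-1}\subseteq\cM_{s-1},\qquad \|\xi_s\|^2\le3\rho .
\end{equation}
The inclusion in $\cM_{s-1}$ follows from the construction for the earlier solves and the invariance of $\cM_{s-1}$.

Let $z$ be the current input of $G_i$ and let $Q$ be the span of its earlier inputs. Put $V=Q+\spn\{z\}+G_iQ$ and $\beta=\dist(G_iz,V)$. Note that $V\subseteq\Gamma^{-1}\cX_{t-1}+\cY_{s-1}$. By Lemma~\ref{lem:lazy}, $U_i^\top$ maps the successive inputs of $G_i$ to vectors $\Psi q_1,\Psi q_2,\dots$, where the $q_j$ satisfy the hypothesis of Lemma~\ref{lem:angle}. Here $q_j$ is supported on positions less than $j\le T<K'$, so $J_{K'}$ acts on it as $J$ does. That lemma and \eqref{eq:good} give
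\[
\dist(G_iz,G_iQ)^2\le(1+\rho)\frac{1+\delta}{1-\delta}\,\beta^2\le(1+2\rho)\beta^2 .
\]
If $\beta=0$, the response lies in $G_iQ\subseteq\cY_{s-1}$ and we take $\xi_s=0$. Otherwise let $h^\perp$ be the component of $h_s$ orthogonal to $V$. By Lemma~\ref{lem:lazy} and the last display,
\[
G_iz\in G_iQ+a+\beta h^\perp/\|h^\perp\|\qquad\text{for some }a\in V\text{ with }\|a\|^2\le2\rho\beta^2 .
\]
Take $\xi_s=\|h^\perp\|a/\beta-(h_s-h^\perp)\in V$. Then $G_iz\in\cY_s$. By \eqref{eq:good} we have $\|h_s\|^2\le1+2\delta$, and $\|h_s-h^\perp\|^2\le\delta$ because $V\subseteq\cM_{s-1}$. So $\|\xi_s\|\le\sqrt{2\rho(1+2\delta)}+\sqrt\delta\le\sqrt{3\rho}$.

\medskip\noindent\emph{Step 3: products add only Krylov vectors of the $h_s$.}
If the first $t$ queries include $s$ solves, let
\[
\cZ_t=\cM_{-1}+\cY_s+\spn\{\Gamma^lh_j:0\le j\le s,\ 1\le l\le t+1\}.
\]
We claim that $\cX_t\subseteq\cZ_t$ and $\Gamma\cY_s\subseteq\cZ_t$. This is clear for $t=0$. The claim for $t-1$ implies $\Gamma\cZ_{t-1}\subseteq\cZ_t$, which settles the case that query $t$ is a product. If it is solve $s$, the response lies in $\cY_s$, and \eqref{eq:xi} gives
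\[
\Gamma(h_s+\xi_s)\in\Gamma h_s+\cX_{t-1}+\Gamma\cY_{s-1}\subseteq\cZ_t .
\]
In particular $y(\hat x)\in\cZ_N$.

\medskip\noindent\emph{Step 4: a short vector that separates $h_0$ from $\cZ_N$.}
Take the numbers $\ell_k$ of Lemma~\ref{lem:chain}(c) for $\Gamma$, so that $\sum_k\ell_k^2/w_k\le\sqrt e$. Set $u_{-1}=0$ and
\[
u_s=u_{s-1}+\sum_k\frac{\sigma_s\ell_k-\langle u_{s-1},a_{sk}\rangle}{\|f_{sk}\|^2}\,f_{sk},
\qquad \sigma_0=1,\qquad \sigma_s=-\langle u_{s-1},\xi_s\rangle\quad(s\ge1).
\]
Then $u_s\in\cM_s$, $u_s-u_{s-1}\perp\cM_{s-1}$ and $\langle u_s,\Pi_kh_s\rangle=\sigma_s\ell_k$. Let $u$ be the vector obtained after the last solve. Updates after step $s$ do not change inner products with $\cM_s$. Therefore $u\perp\cM_{-1}$, $\langle u,\xi_s\rangle=-\sigma_s$ for $s\ge1$, and
\[
\langle u,p(\Gamma)h_s\rangle=\sigma_sp(0)\qquad\text{whenever }\deg p\le N+1 .
\]
It follows that $u\perp\cZ_N$ and $\langle u,h_0\rangle=1$. Hence $\|y(\hat x)-h_0\|\ge1/\|u\|$.

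By \eqref{eq:good}, $\|u_0\|^2\le\sqrt e/(1-\delta)$ and $\langle u_{s-1},a_{sk}\rangle^2\le\delta w_k\|\Pi_ku_{s-1}\|^2$. By \eqref{eq:xi}, $\sigma_s^2\le3\rho\|u_{s-1}\|^2$ for $s\ge1$. So
\[
\|u_s\|^2-\|u_{s-1}\|^2\le\frac2{1-\delta}\bigl(\sqrt e\,\sigma_s^2+\delta\|u_{s-1}\|^2\bigr)\le11\rho\,\|u_{s-1}\|^2 .
\]
We conclude that $\|u\|^2\|h_0\|^2\le\sqrt e\,\frac{1+2\delta}{1-\delta}\,e^{11\rho T}<2e^{11\rho T}$.
\end{proof}

We can now prove the matching lower bound.

\begin{theorem}\label{thm:lower}
Let $n,N\ge1$, $\kappa\ge2$, $0<\epsilon\le1/2$ and $d\ge(Nn\kappa)^C$. Suppose an algorithm makes at most $N$ queries, at most $T$ of them solves. Suppose it returns an $\epsilon$-solution with probability at least $2/3$ on every input of dimension $d$ with $\kappa_\star\le\kappa$ and $\kappa(A)\le CN^2$. Then
\[
T\ge c\bigl(n+\sqrt{n\kappa L}+\sqrt\kappa\,L\bigr).
\]
\end{theorem}
\begin{proof}
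We may assume $T\le N$. Given $m\ge0$ and $\rho$, let $\P_0$ be the distribution in Proposition~\ref{prop:slow} with $K'=N+2m+1$. Let $\P_i$ plant $H=J_{2m+1}(\rho)$ at index $i$. Lemma~\ref{lem:chain}(a) gives $\kappa(A)\le2C_0(N+2)^2$. Every choice below has $m\le\kappa$ and $1/\rho\le n\kappa$. So $d$ is large enough for Proposition~\ref{prop:slow}, and for $\eta\le0.05$ in Lemma~\ref{lem:plant}.

If $11\rho T\le L$, then $\frac12e^{-11\rho T}\ge\epsilon/2\ge\epsilon^2$, so the algorithm succeeds under $\P_0$ with probability at most $0.1$. If, in addition, the planted inputs satisfy the promise, Lemma~\ref{lem:plant} gives $\frac23\le0.1+\frac T{n(m+1)}+0.05$. Thus, whenever the planted inputs satisfy the promise,
\begin{equation}\label{eq:master}
T\ge\min\Bigl\{\frac L{11\rho},\ \frac{n(m+1)}2\Bigr\}.
\end{equation}

For the first term take $m=0$ and $\rho=1/n$. The planted candidate has condition number $1$, and \eqref{eq:master} gives $T\ge n/16$.

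For the last term take $m=0$ and $\rho=\rho_\kappa$. By \eqref{eq:rhokappa} the promise already holds under $\P_0$. So $11\rho T>L$, and $T\ge c\sqrt\kappa L$.

For the middle term we may assume $\kappa L\ge n$, since otherwise the first term dominates it. Take
\[
m=\lceil\sqrt{\kappa L/n}\,\rceil\le2\sqrt{\kappa L/n},\qquad \rho=3C_0m/\kappa .
\]
If $\rho>35$, then $L\ge cn\kappa$, and the last term dominates the middle one up to a constant. Otherwise Lemma~\ref{lem:chain}(a) gives $\kappa(H)\le C_0(2m+1)/\rho\le\kappa$, and both quantities in \eqref{eq:master} are at least $c\sqrt{n\kappa L}$.
\end{proof}

Taking $N$ of the order of \eqref{eq:main} shows that Algorithm~\ref{alg:main} is optimal on inputs for which $d$ and $\kappa(A)$ are polynomial in $n$, $\kappa$ and $L$. The factor $\sqrt n$ therefore cannot be traded for logarithms of $d$ or $\kappa(A)$. Since $N$ may be larger, polynomially many extra products with $A$ do not help either.

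PCG can converge much faster than its condition number bound, so one might hope for a similar saving against the true iteration count. The same instances rule this out.

\begin{corollary}\label{cor:steps}
In Theorem~\ref{thm:lower}, replace the promise $\kappa_\star\le\kappa$ by the promise that some $B_i$ has at most $k$ distinct eigenvalues, and let $d\ge(2Nnk)^C$. Then $T\ge nk/16$. Conversely, $nk$ PCG steps give the exact solution.
\end{corollary}
\begin{proof}
Apply \eqref{eq:master} with $m=\lfloor(k-1)/2\rfloor$ and $\rho=1/(nk)$. For the converse, run $k$ steps with each candidate in turn.
\end{proof}

\subsubsection{An Improvement When the Candidates Can Be Multiplied}\label{sub:forward}

Multigrid and domain decomposition preconditioners usually provide only $M_i^{-1}z$. Block diagonal and incomplete Cholesky preconditioners also provide $M_iz$. In that case the sketching approach of \cite{DG} leads to a guarantee, provided that it is used repeatedly on the error that remains.

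The construction composes the fourth-kind Chebyshev smoothers of Lottes \cite{Lottes}. It exposes the remaining error by running the current solver on random vectors, an idea from adaptive multigrid \cite{DV}. We use \cite[Theorem 2.2]{DG} in the following form: $O(\log(2/\eta))$ Gaussian samples estimate the squared Frobenius norm of a matrix within a factor $1\pm\frac12$, except with probability $\eta$.

\begin{theorem}\label{thm:forward}
Suppose that multiplications by the $M_i$ are allowed, and that bounds $\kappa\ge\kappa_\star$ and $\bar\kappa\ge\kappa(A)$ are given. Let $0<\delta<1$ and $\Xi=\log(2nd\bar\kappa/\delta)$. There is a randomized setup that uses $O(n\Xi^2+\sqrt\kappa\,\Xi^3)$ multiplications by $A$, $M_i$ and $M_i^{-1}$ in total. With probability at least $1-\delta$ it produces a solver that, for every $b$ and $\epsilon$, finds an $\epsilon$-solution with $O(\sqrt\kappa\,(L+\Xi))$ queries.
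\end{theorem}
\begin{proof}
We first fix the scales. For a Gaussian vector $g$, put $z_j=(M_i^{-1}A)^jg$ and $\sigma_i=\|z_q\|_A/\|z_{q-1}\|_A$. These ratios are nondecreasing in $q$ and at most $\lambda_{\max}(B_i)$. Except with probability $\delta/(2n)$, the unit vector along $A^{1/2}g$ has inner product at least $\delta/(2n\sqrt{d\bar\kappa})$ in modulus with a fixed top eigenvector of $B_i$. In that case $\sigma_i^q\ge\lambda_{\max}(B_i)^q\,\delta/(2n\sqrt{d\bar\kappa})$, so some $q=O(\Xi)$ gives $\sigma_i\ge\lambda_{\max}(B_i)/2$. Replace $M_i$ by $2\sigma_iM_i$. Now $B_i\preceq I$ for all $i$, and the best candidate $M_\star$ satisfies $M_\star\preceq2\kappa A$.

Let $m=\lceil3\sqrt\kappa\rceil$, and define a polynomial $p$ of degree $m$ by
\[
p(\sin^2\theta)=\frac{\sin((2m+1)\theta)}{(2m+1)\sin\theta}.
\]
Then $p(0)=1$ and $p(\lambda)^2\le1/(36\kappa\lambda)$ on $(0,1]$. Since $A^{1/2}B_i^{-1}A^{1/2}=M_i$, this gives
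\begin{equation}\label{eq:smooth}
\|p(M_i^{-1}A)z\|_A^2\le\frac{z^\top M_iz}{36\kappa}\qquad\text{for all }i\text{ and }z .
\end{equation}

Put $E_0=I$ and $R=\lceil\log_2(2d\bar\kappa)\rceil$. In round $t=0,\dots,R-1$, apply $E_t$ to $O(\Xi)$ new Gaussian vectors. Use the results to estimate $\tr(E_t^\top M_iE_t)=\|M_i^{1/2}E_t\|_F^2$ for all $i$. Choose the index $i$ with the smallest estimate, and set $E_{t+1}=p(M_i^{-1}A)E_t$. We store $E_t$ as a list of indices, so a round costs $O(\Xi(Rm+n))$ multiplications. This gives the stated setup cost.

Except with probability $\delta/2$, all estimates are within a factor $1\pm\frac12$. Write $\Phi_t=\tr(E_t^\top AE_t)$. By \eqref{eq:smooth},
\[
\Phi_{t+1}\le\frac{\tr(E_t^\top M_iE_t)}{36\kappa}\le\frac{3\tr(E_t^\top M_\star E_t)}{36\kappa}\le\frac{\Phi_t}6 .
\]
Hence $\|A^{1/2}E_RA^{-1/2}\|^2\le\Phi_R/\lambda_{\min}(A)\le6^{-R}d\bar\kappa\le3^{-R}$. Because $p(0)=1$, the error of an iterate can be multiplied by $p(M_i^{-1}A)$ using its residual and $O(m)$ queries. Passing through the list $\lceil2L/R\rceil$ times therefore gives an $\epsilon$-solution with $O(m(L+R))$ queries.
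\end{proof}

The hard inputs of Theorem~\ref{thm:lower} have polynomial $d$ and $\kappa(A)$. So the two theorems give a polynomial separation between having only $M_i^{-1}$ and having both $M_i^{-1}$ and $M_i$.

\section{Conclusions}\label{sec:conc}

We have determined, up to a constant factor, the cost of solving a positive definite system when one of $n$ black-box preconditioners is well conditioned. An optimal method cannot first identify a good candidate and then solve, because identification alone costs as much as testing them all. Passing one iterate among the candidates does attain the optimal cost.

Several questions remain. Our results are worst-case statements in exact arithmetic, and we have not tested the algorithms numerically. Restarting discards the superlinear convergence of PCG, so a practical version should probably lengthen a run while it is doing well. We have not optimized the dimension in the lower bounds, and we do not know whether the constant $\sqrt2$ in \eqref{eq:main} is sharp. For nonsymmetric systems we have only an upper bound, and it uses transposes. The corresponding problem for GMRES is open.

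\begin{thebibliography}{99}\small

\bibitem{Amsel} N.~Amsel, P.~Avi, T.~Chen, F.~Duman Keles, C.~Hegde, C.~Musco, C.~Musco, and D.~Persson, \emph{Query efficient structured matrix learning}, arXiv:2507.19290.

\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, \emph{Finite-time analysis of the multiarmed bandit problem}, Machine Learning, 47 (2002).

\bibitem{Barrett} R.~Barrett, M.~Berry, J.~Dongarra, V.~Eijkhout, and C.~Romine, \emph{Algorithmic bombardment for the iterative solution of linear systems: a poly-iterative approach}, J. Comput. Appl. Math., 74 (1996).

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, \emph{The gradient complexity of linear regression}, COLT, 2020.

\bibitem{BG} R.~Bridson and C.~Greif, \emph{A multipreconditioned conjugate gradient algorithm}, SIAM J. Matrix Anal. Appl., 27 (2006).

\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan, \emph{Query lower bounds for log-concave sampling}, J. ACM, 71 (2024).

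\bibitem{CDP} A.~Cutkosky, A.~Das, and M.~Purohit, \emph{Upper confidence bounds for combining stochastic bandits}, arXiv:2012.13115.

\bibitem{DV} P.~D'Ambra and P.~S. Vassilevski, \emph{Adaptive AMG with coarsening based on compatible weighted matching}, Comput. Vis. Sci., 16 (2013).

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, COLT, 2026; arXiv:2602.04842.

\bibitem{DMR} L.~Devroye, A.~Mehrabian, and T.~Reddad, \emph{The total variation distance between high-dimensional Gaussians with the same mean}, arXiv:1810.08693.

\bibitem{DG} C.~DiPaolo and W.~Gu, \emph{A randomized algorithm for preconditioner selection}, arXiv:1908.00633.

\bibitem{Greenbaum} A.~Greenbaum, \emph{Iterative Methods for Solving Linear Systems}, SIAM, 1997.

\bibitem{JLMSST} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, and K.~Tian, \emph{Structured semidefinite programming for recovering structured preconditioners}, arXiv:2310.18265.

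\bibitem{KCBT} M.~Khodak, E.~Chow, M.-F. Balcan, and A.~Talwalkar, \emph{Learning to relax: setting solver parameters across a sequence of linear system instances}, arXiv:2310.02246.

\bibitem{KJWCK} M.~Khodak, M.~K. Jung, B.~Wynne, E.~Chow, and E.~Kolemen, \emph{One-shot acceleration of transient PDE solvers via online-learned preconditioners}, arXiv:2509.08765.

\bibitem{KW} J.~Kuczy\'nski and H.~Wo\'zniakowski, \emph{Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start}, SIAM J. Matrix Anal. Appl., 13 (1992).

\bibitem{Lottes} J.~Lottes, \emph{Optimal polynomial smoothers for multigrid V-cycles}, Numer. Linear Algebra Appl., 30 (2023).

\bibitem{MO} D.~Mart\'inez-Rubio and F.~Orabona, \emph{The radiant dissent of gradient descent methods}, arXiv:2612.12891.

\bibitem{Shamir} O.~Shamir, \emph{A simple complexity lower bound for solving $Ax=b$}, arXiv:2609.10874.

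\bibitem{Spillane} N.~Spillane, \emph{An adaptive multipreconditioned conjugate gradient algorithm}, SIAM J. Sci. Comput., 38 (2016).

\bibitem{WS} B.~Woodworth and N.~Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, NeurIPS, 2016.

\end{thebibliography}
\end{document}
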